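\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathrm{T}}
\def\flow{f_{\mathrm{low}}}
\newcommand{\xb}[1]{\bar x^{(#1)}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\disc}{disc}

\title{Exact decentralized direct search through\\ incommensurable stepsize factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized direct search, every agent tests trial points on its own function and averages its iterate with those of its neighbors. Such methods are known to reach consensus. Whether they can minimize the sum of the functions is less clear, because a successful test identifies a descent direction without measuring the slope.

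We show that the classical stepsize rule, which multiplies the stepsize by $\gamma>1$ after a success and by $\theta<1$ after a failure, makes this measurement, with an accuracy governed by the arithmetic of $\varphi=\log\gamma/\log(\gamma/\theta)$. For a deterministic coordinate scheme with forcing function $\alpha^2/\eta$, we prove matching upper and lower bounds on the limiting error in terms of the discrepancy of the multiples of $\varphi$ modulo one. When $\varphi$ is badly approximable, the scheme solves nonconvex problems in $O(\epsilon^{-3}\log(1/\epsilon))$ iterations. When $\eta$ decreases to zero, it solves every strongly convex problem if and only if $\varphi$ is irrational, and no forcing exponent other than two has this property. In particular, the customary choice $\gamma=1/\theta$ fails. Irrationality also yields consensus and stationarity with a single stepsize per agent and randomly rotated positive spanning sets.
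\end{abstract}

\section{Introduction}
\label{sec:intro}

In decentralized optimization, a group of agents minimizes a sum of functions, each known to a single agent, by exchanging messages along the edges of a graph. The reference method is decentralized gradient descent (DGD), in which an agent averages the iterates of its neighborhood and takes a local gradient step~\cite{NO09}. With a constant stepsize $\eta$, DGD approaches the minimizer of a strongly convex problem to within $O(\eta)$~\cite{YLY16}. On nonconvex problems, a suitable $\eta$ brings the gradient norm below $\epsilon$ in $O(\epsilon^{-3})$ iterations~\cite{KLBJS20}, while vanishing stepsizes give consensus and stationarity in the limit~\cite{ZY18}. When the local functions are blackboxes, guarantees are usually recovered by replacing gradients with difference quotients~\cite{CR26,HHG19,TZL21}. In combination with gradient tracking, this gives an $O(\epsilon^{-2})$ bound~\cite{TZL21}.

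Direct search uses less information, since it only asks whether a trial point passes a decrease test~\cite{KLT03}. It was brought to the decentralized setting by Bergou, Diouane, Kungurtsev and Royer~\cite{BDKR25}, who proposed two methods. The first, \texttt{DDS-L}, tests a penalty function. It reaches stationarity for that function, with no guarantee of consensus. The second, \texttt{DDS-F}, tests the local function alone and performs best in their experiments. They prove that it reaches consensus, but obtain no stationarity result, and they describe an example in which its average iterate never moves. Their theory confines the stepsizes between two prescribed vanishing sequences. The classical rule, in which stepsizes expand and contract freely, is only studied numerically.

There is a structural obstacle behind this gap. At a solution, the local gradients are typically nonzero and cancel one another. The steps of the agents must cancel there too, which suggests that they should be linear in the local gradients. Nonlinear operations such as clipping create a persistent bias~\cite{KHS23} and need not preserve the monotonicity of convex gradients~\cite{BLGB26}. A rule that accepts or rejects a step is very far from linear.

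In this paper, we show that the classical stepsize rule can make it linear \emph{on average over time}. Let $\gamma$ and $\theta$ be the expansion and contraction factors. Modulo $\log(\gamma/\theta)$, a success and a failure have the same effect on the logarithm of the stepsize. This logarithm therefore follows a circle rotation with rotation number
\begin{equation}\label{eq:phi}
\varphi:=\frac{\log\gamma}{\log(\gamma/\theta)}.
\end{equation}
The forcing function $\alpha^2/\eta$ keeps the stepsize within a constant factor of $\eta$ times the local slope, and the rotation averages that factor out exactly when it is equidistributed. We draw three consequences.
\begin{itemize}
\item For a deterministic method with one stepsize per coordinate, the worst-case limiting error on strongly convex problems is of exact order
\[
\delta(\eta)=\eta\max_{N\le 1/\eta}N\disc(N)
\]
whenever this quantity is small. Here $\disc(N)$ is the discrepancy of the first $N$ multiples of $\varphi$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The best possible order is $\eta\log(1/\eta)$, and the golden ratio attains it. The corresponding nonconvex complexity bound is $O(\epsilon^{-3}\log(1/\epsilon))$, within a logarithm of the bound for DGD with exact gradients.
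\item With forcing functions $\alpha^p/\eta_k^{p-1}$ and $\eta_k\to0$, this method solves all strongly convex problems if and only if $p=2$ and $\varphi$ is irrational. In that case it also reaches consensus and stationarity on nonconvex problems, without knowledge of any problem or network constant (Theorem~\ref{th:iff}). Thus $(\gamma,\theta)=(3,\frac12)$ works, and $(2,\frac12)$ does not.
\item The same two conditions give consensus and stationarity for the \texttt{DDS-F} iteration itself, provided that its poll set is rotated at random (Theorem~\ref{th:random}).
\end{itemize}

The number $1-\varphi$ is familiar from probabilistic direct search, where it is a threshold on the probability of descent~\cite{GRVZ15}; see~\cite{HZ26} for nonconvergence results in that setting. Only its size matters there. The lattice theory of pattern search does impose an arithmetic condition, namely that both factors be integer powers of one rational number~\cite{Tor97}, and our condition excludes all such choices. Our analysis borrows from two other areas. Equidistributed sequences have been used in place of noise in stochastic approximation~\cite{LPS90}, including in gradient-free optimization~\cite{LM22}. Discrepancy estimates are also a standard tool for sigma-delta quantizers~\cite{Gun04}. Here no probing sequence or accumulator is added, because the rotation is already present in the stepsize rule.

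Section~\ref{sec:background} states our assumptions and recalls facts about discrepancy. The two methods appear in Section~\ref{sec:algos} and are analyzed in Section~\ref{sec:cv}. Section~\ref{sec:conc} lists what remains open.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,\dots,e_n$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. For $b>1$, we set $b^{\Z}=\{b^j: j\in\Z\}$. The iterate of agent $i$ at iteration $k$ is $x_i^{(k)}$, and $\xb{k}$ is the average of these iterates.

\section{Background on decentralized optimization and discrepancy}
\label{sec:background}

We consider $m$ agents and the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x):=\sum_{i=1}^m f_i(x),
\end{equation}
where only agent $i$ can evaluate $f_i$. The next three assumptions are in force throughout.

\begin{assumption}\label{as:lip}
Each $f_i$ has an $L$-Lipschitz gradient, and $F\ge\flow$ on $\R^n$.
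\end{assumption}

\begin{assumption}\label{as:het}
There is $B>0$ such that $\|\nabla f_i(x)\|\le B(1+\|\nabla F(x)\|)$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[Mixing matrix]\label{as:W}
The matrix $W=[w_{ij}]\in\R^{m\times m}$ is symmetric, $w_{ij}=0$ when $i\neq j$ are not neighbors, $W\mathbf 1=\mathbf 1$, and $\zeta:=\|W-\mathbf 1\mathbf 1^\T/m\|<1$.
\end{assumption}

Assumption~\ref{as:het} is the usual bound on dissimilarity from the analysis of DGD~\cite{KLBJS20}. It holds when the gradients are bounded, and it follows from Assumption~\ref{as:lip} when $F$ is strongly convex. We call problem~\eqref{eq:pb} strongly convex in the latter case. Assumption~\ref{as:lip} also implies
\begin{equation}\label{eq:gradgap}
\|\nabla F(x)\|^2\le 2mL\,(F(x)-\flow).
\end{equation}

\subsection{Discrepancy of a rotation}

Given $\varphi\in(0,1)$ and an integer $N\ge1$, let
\[
\disc(N):=\sup_{I}\left|\frac{\#\{0\le l<N:\ l\varphi \bmod 1\in I\}}{N}-|I|\right|,
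\]
where $I$ ranges over the arcs of $\R/\Z$. The supremum is the same over half-open arcs, and it is unchanged if the points are rotated or reflected. For $M\ge1$ and $\eta\in(0,1]$, we define
\begin{equation}\label{eq:delta}
\Delta(M):=\max_{1\le N\le M}N\disc(N),\qquad \delta(\eta):=\eta\,\Delta(1/\eta).
\end{equation}
Since $1\le\Delta(M)\le M$, we have $\eta\le\delta(\eta)\le1$.

The \emph{type} of an irrational $\varphi$ is the supremum of the numbers $\nu$ such that $\liminf_{q\to\infty}q^\nu\operatorname{dist}(q\varphi,\Z)=0$. Almost every number has type one. An irrational number is \emph{badly approximable} if its continued fraction has bounded partial quotients.

\begin{proposition}[{\cite[Chapter 2]{KN74}, \cite{Sch72}}]\label{prop:disc}
\leavevmode
\begin{enumerate}[(i)]
\item If $\varphi$ is irrational, then $\Delta(M)=o(M)$. If $\varphi$ is rational with denominator $q$, then $\disc(N)\ge1/q$ for all $N$.
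\item There is an absolute constant $c>0$ such that $\Delta(M)\ge c\log M$ for all $\varphi$ and $M$.
\item If $\varphi$ is badly approximable, then $\Delta(M)=O(\log M)$ as $M\to\infty$. If $\varphi$ has finite type $\nu$, then $\Delta(M)=O(M^{1-1/\nu+\sigma})$ for every $\sigma>0$.
\end{enumerate}
\end{proposition}

We also use Koksma's inequality~\cite[Chapter 2, Theorem 5.1]{KN74}. It states that the average of a function over $N$ points of $[0,1)$ differs from its integral over $[0,1]$ by at most its total variation times the discrepancy of the points.

\section{Direct-search frameworks with adaptive stepsizes}
\label{sec:algos}

Both methods have parameters $0<\theta<1<\gamma$, an exponent $p>1$, and a sequence
\[
\eta_k=\frac{\eta_0}{(1+k)^\tau},\qquad \eta_0>0,\qquad \tau\in\{0\}\cup(\tfrac12,1].
\]
At iteration $k$, a unit vector $d$ \emph{passes the test} of agent $i$ with stepsize $\alpha$ if
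\begin{equation}\label{eq:test}
f_i(x_i^{(k)}+\alpha d)\le f_i(x_i^{(k)})-\frac{\alpha^p}{\eta_k^{p-1}}.
\end{equation}
Function values are used in no other way. For $\tau=0$ and $p=2$, this is the standard sufficient decrease condition with forcing function $\alpha^2/\eta_0$. After a poll, the stepsize $\alpha$ is replaced by
\begin{equation}\label{eq:rule}
\alpha^+=\begin{cases}
\gamma\alpha&\text{if some polled direction passed the test (success)},\\
\theta\alpha&\text{if none passed (failure) and }\alpha>\eta_k^2,\\
\alpha&\text{otherwise.}
\end{cases}
\end{equation}
The last case keeps a stepsize from becoming exponentially small while an agent crosses a region where its function is flat. We set $\lambda:=\gamma/\theta$ and define $\varphi$ by~\eqref{eq:phi}, so that $\gamma=\lambda^\varphi$ and $\theta=\lambda^{\varphi-1}$.

\subsection{Algorithm based on coordinate stepsizes}

Algorithm~\ref{alg:C} is deterministic. It polls the set $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$ and adds up the successful steps. It keeps separate stepsizes for different coordinates, a device used in~\cite{HKT01,LS02}. An iteration costs one round of communication and at most $2n+1$ evaluations per agent.

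\begin{algorithm}[ht]
\caption{Decentralized direct search with coordinate stepsizes (\texttt{DDS-C})}
\label{alg:C}
\begin{algorithmic}
\STATE \textbf{Inputs:} $x_i^{(0)}=x^{(0)}\in\R^n$ and $\alpha_{ij}^{(0)}=\alpha^{(0)}>0$ for all $i,j$.
\FOR{$k=0,1,\dots$ and every agent $i$}
\FOR{$j=1,\dots,n$}
\STATE If some $d\in\{e_j,-e_j\}$ passes~\eqref{eq:test} with stepsize $\alpha_{ij}^{(k)}$, set $v_{ij}^{(k)}=\alpha_{ij}^{(k)}d$. Otherwise set $v_{ij}^{(k)}=0$.
\STATE Obtain $\alpha_{ij}^{(k+1)}$ from~\eqref{eq:rule}.
\ENDFOR
\STATE Set $v_i^{(k)}=\sum_j v_{ij}^{(k)}$ and $x_i^{(k+1)}=\sum_{i'}w_{ii'}x_{i'}^{(k)}+v_i^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm based on a single stepsize}

Algorithm~\ref{alg:F} is the \texttt{DDS-F} iteration of~\cite{BDKR25} with the test~\eqref{eq:test}, the rule~\eqref{eq:rule}, and randomly rotated poll sets. For $n=1$ it reduces to Algorithm~\ref{alg:C}.

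\begin{algorithm}[ht]
\caption{\texttt{DDS-F} with rotated poll sets}
\label{alg:F}
\begin{algorithmic}
\STATE \textbf{Inputs:} $x_i^{(0)}=x^{(0)}\in\R^n$ and $\alpha_{i}^{(0)}=\alpha^{(0)}>0$ for all $i$; a finite, ordered positive spanning set $D$ of unit vectors.
\FOR{$k=0,1,\dots$ and every agent $i$}
\STATE Draw an independent, uniformly distributed orthogonal matrix $O_i^{(k)}$.
\STATE If some $d\in O_i^{(k)}D$ passes~\eqref{eq:test} with stepsize $\alpha_i^{(k)}$, set $v_i^{(k)}=\alpha_i^{(k)}d$ for the first such $d$. Otherwise set $v_i^{(k)}=0$.
\STATE Obtain $\alpha_i^{(k+1)}$ from~\eqref{eq:rule}, and set $x_i^{(k+1)}=\sum_{i'}w_{ii'}x_{i'}^{(k)}+v_i^{(k)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A single stepsize cannot be combined with the fixed set $D_\oplus$, whatever the value of $\varphi$. To see this, take $n=m=p=2$, $\alpha^{(0)}\ge\theta\eta_0$, and the two functions $\pm e_1^\T x+\frac\theta2\sin(e_2^\T x)$. A poll succeeds whenever $\alpha\le\eta_k$, so the stepsizes never fall below $\theta\eta_k$. The directions $\pm e_2$ can only pass when $\alpha\le\theta\eta_k/2$. Hence the second coordinate, which is the only one that affects $F$, never changes.

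\section{Convergence results}
\label{sec:cv}

We take $p=2$ except where stated otherwise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n,m,L,B,\zeta,\gamma,\theta,\alpha^{(0)},D$, on an upper bound for $F(x^{(0)})-\flow$, and on the modulus of strong convexity when there is one. For $\tau>0$ they may also depend on $\eta_0$ and $\tau$. \emph{For $\tau=0$ they do not depend on $\eta_0$.} In Sections~\ref{ssec:generic}--\ref{ssec:fixed} they are locally uniform in $(\gamma,\theta)$, so they hide no arithmetic information.

\subsection{Generic properties}
\label{ssec:generic}

The results of this subsection hold for both algorithms. Let $\Gamma_k:=1+\|\nabla F(\xb{k})\|$. Assumption~\ref{as:W} gives
\begin{equation}\label{eq:mean}
\xb{k+1}=\xb{k}+\frac1m\sum_{i=1}^m v_i^{(k)}.
\end{equation}
Suppose that $L\eta_k\le1$. Since $|f_i(x+\alpha d)-f_i(x)-\alpha d^\T\nabla f_i(x)|\le L\alpha^2/2$, a unit vector $d$
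\begin{equation}\label{eq:thr}
\text{passes if }\ \alpha\le\frac{-\eta_k d^\T\nabla f_i(x_i^{(k)})}{1+L\eta_k/2},
\qquad\text{and fails if }\ \alpha>\frac{-\eta_k d^\T\nabla f_i(x_i^{(k)})}{1-L\eta_k/2}.
\end{equation}
In particular, $\|v_i^{(k)}\|\le2\eta_k\|\nabla f_i(x_i^{(k)})\|$. This bound controls the disagreement between agents.

\begin{lemma}\label{lem:apriori}
Suppose that $\tau>0$, or that $\tau=0$ and $\eta_0$ is below a suitable constant. There is a deterministic index $k_0$, equal to $0$ if $\tau=0$, such that for all $k\ge k_0$ and all $i$ we have $\eta_k\le\min\{1,1/L\}$ and
\begin{equation}\label{eq:apriori}
\|x_i^{(k)}-\xb{k}\|+\|v_i^{(k)}\|+|\Gamma_{k+1}-\Gamma_k|\le C\eta_k\Gamma_k .
\end{equation}
Moreover, every stepsize at such an iteration lies in $[\eta_k^2/C,\,C\Gamma_k]$.
\end{lemma}

\begin{proof}
Let $E_k=(\sum_i\|x_i^{(k)}-\xb{k}\|^2)^{1/2}$, so that $\|\nabla f_i(x_i^{(k)})\|\le B\Gamma_k+LE_k$. Once $L\eta_k\le1$, there is a constant $C_1$ such that
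\[
E_{k+1}\le\zeta E_k+C_1\eta_k(\Gamma_k+E_k),\qquad
\|v_i^{(k)}\|+|\Gamma_{k+1}-\Gamma_k|\le C_1\eta_k(\Gamma_k+E_k).
\]
Put $\zeta'=(1+\zeta)/2$, $C_2=(C_1+2)/(1-\zeta')$ and $z_k=E_k-C_2\eta_k\Gamma_k$. Then
\[
z_{k+1}\le(\zeta+C_1\eta_k+C_1C_2\eta_k^2)E_k+\Big(C_1-C_2\frac{\eta_{k+1}}{\eta_k}+C_1C_2\eta_k\Big)\eta_k\Gamma_k .
\]
When $\eta_k$ is small and $\eta_{k+1}/\eta_k$ is close to one, it follows that
\[
z_{k+1}\le\zeta'E_k+(C_1+1-C_2)\eta_k\Gamma_k\le\zeta'z_k-\eta_k.
\]
If $\tau=0$, this holds for all $k$ and $z_0<0$, so every $z_k$ is negative. If $\tau>0$, it holds from some index $k_1$ on. Then $z_k\le(\zeta')^{k-k_1}E_{k_1}-\eta_{k-1}$ for $k>k_1$, and the right-hand side is eventually negative. Stepsizes at iteration $k$ are at most $\alpha^{(0)}\gamma^k$, so $E_{k_1}$ has a deterministic bound. This proves~\eqref{eq:apriori}.

By~\eqref{eq:rule}, a stepsize $\alpha$ at iteration $k$ is at least $\min\{\alpha^{(0)},\theta\eta_k^2\}$. Its successor satisfies $\alpha^+\le\max\{\gamma\|v_i^{(k)}\|,\theta\alpha,\eta_k^2\}$. For small $\eta_k$, \eqref{eq:apriori} gives $\Gamma_{k+1}\ge\theta\Gamma_k$, and so $\alpha^+/\Gamma_{k+1}\le\max\{C,\alpha/\Gamma_k\}$. The upper bound follows by induction.
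\end{proof}

We study the iterations in groups. A \emph{window} is a pair of integers $(k,N)$ with $k\ge k_0$ and $1\le N\le1/\eta_k$, and it consists of the iterations $k,\dots,k+N-1$. We set
\[
X_{k,N}:=\max_{0\le l\le N}\|\xb{k+l}-\xb{k}\|.
\]

\begin{lemma}\label{lem:frozen}
Let $(k,N)$ be a window, and write $\eta=\eta_k$, $\Gamma=\Gamma_k$ and $g=\nabla f_i(\xb{k})$. Then $X_{k,N}\le CN\eta\Gamma$. There is a constant $C_3\ge1$ such that, with $\omega:=C_3(X_{k,N}+\eta\Gamma+\tau N\eta\Gamma)$, the following holds throughout the window. A unit vector $d$ passes the test of agent $i$ if $\alpha\le\eta(-d^\T g-\omega)$, and fails it if $\alpha>\eta(-d^\T g+\omega)$.
\end{lemma}

\begin{proof}
Let $k\le l\le k+N$. By~\eqref{eq:apriori}, $\Gamma_l\le(1+C\eta)^N\Gamma\le C\Gamma$. Together with~\eqref{eq:mean}, this bounds $X_{k,N}$. We also have
\[
\|\nabla f_i(x_i^{(l)})-g\|\le L(X_{k,N}+C\eta\Gamma),\qquad \|g\|\le B\Gamma,\qquad
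0\le1-\frac{\eta_l}{\eta}\le\frac{\tau N}{1+k}\le C\tau N\eta .
\]
Thus both thresholds in~\eqref{eq:thr} at iteration $l$ are within $\eta\omega$ of $-\eta d^\T g$.
\end{proof}

The motion over a window will turn out to be an inexact gradient step, to which the following standard estimate applies.

\begin{lemma}\label{lem:descent}
If $0<h\le1/(mL)$ and $\|\xi\|\le\frac12\|\nabla F(x)\|+\epsilon$, then
\[
F\big(x-h(\nabla F(x)+\xi)\big)\le F(x)-\frac h4\|\nabla F(x)\|^2+h\epsilon^2 .
\]
\end{lemma}

\begin{proof}
By smoothness, the left-hand side is at most $F(x)-\frac h2\|\nabla F(x)\|^2+\frac h2\|\xi\|^2$. Moreover, $\|\xi\|^2\le\frac12\|\nabla F(x)\|^2+2\epsilon^2$.
\end{proof}

\subsection{The stepsize rule as a rotation}
\label{ssec:rotation}

A stepsize that starts at $\beta_0>0$ and undergoes $l$ expansions or contractions belongs to the set $\Lambda_l:=\beta_0\gamma^l\lambda^{\Z}$, regardless of the outcomes of the polls. For $r>0$, let $Q_l(r)$ be the unique point of $\Lambda_l$ in $(\theta r,\gamma r]$, and define
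\[
R_N(r):=\frac1{Nr}\sum_{l=0}^{N-1}Q_l(r),\qquad \bar R:=\frac{\gamma-\theta}{\log\lambda}.
\]
We have $R_N(\lambda r)=R_N(r)$. Changing $\beta_0$ only rescales the argument of $R_N$, so $\sup R_N$ and $\inf R_N$ do not depend on $\beta_0$. The next lemma shows that the discrepancy measures, from both sides, how far $\sum_lQ_l$ is from a linear function.

\begin{lemma}\label{lem:R}
For every $N\ge1$,
\[
\sup_{r>0}|R_N(r)-\bar R|\le(\gamma-\theta)\disc(N)\le(1+\log\lambda)\,(\sup R_N-\inf R_N).
\]
\end{lemma}

\begin{proof}
We have $Q_l(r)=\gamma r\lambda^{-y_l}$, where $y_l\in[0,1)$ is the fractional part of $\log_\lambda(\gamma r/\beta_0)-l\varphi$. The points $y_0,\dots,y_{N-1}$ have discrepancy $\disc(N)$. On $[0,1]$, the function $y\mapsto\gamma\lambda^{-y}$ has integral $\bar R$ and variation $\gamma-\theta$. Koksma's inequality gives the first bound.

The function $U(u)=R_N(e^u)$ is right-continuous and satisfies $U'=-U$ between its jumps. It jumps by $(\gamma-\theta)/N$ for each $l$ such that $y_l=0$. For $0<u_2-u_1\le\log\lambda$, it follows that
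\[
U(u_2)-U(u_1)+\int_{u_1}^{u_2}(U-\bar R)\,du
=(\gamma-\theta)\left(\frac{\#\{0\le l<N:\ l\varphi\bmod1\in I\}}{N}-|I|\right),
\]
where $I$ is a half-open arc of length $(u_2-u_1)/\log\lambda$. Every such arc arises for some $u_1,u_2$. Taking a full period shows that $\bar R$ is the mean of $U$, so $|U-\bar R|\le\sup U-\inf U$. The second bound follows.
\end{proof}

We now relate $R_N$ to the distance that an agent travels. Set
\[
\kappa:=\frac{1-\theta}{\log\lambda}.
\]

\begin{lemma}\label{lem:sum}
Let $0<r^-\le r\le r^+$. Let $\beta_0,\dots,\beta_N$ be positive, with either $\beta_{l+1}=\gamma\beta_l$ (success) or $\beta_{l+1}=\theta\beta_l$ (failure) for each $l<N$. Suppose that $l$ is a success whenever $\beta_l\le r^-$, and a failure whenever $\beta_l>r^+$. Let $S$ be the sum of $\beta_l$ over the successes. Then
\begin{equation}\label{eq:telescope}
(\gamma-\theta)S=(1-\theta)\sum_{l=0}^{N-1}\beta_l+\beta_N-\beta_0 .
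\end{equation}
Moreover, for all $l\ge T:=\lceil C|\log(\beta_0/r)|\rceil$,
\begin{equation}\label{eq:sandwich}
\theta r^-<Q_l(r^-)\le\beta_l\le Q_l(r^+)\le\gamma r^+ .
\end{equation}
Finally,
\begin{equation}\label{eq:sum}
|S-\kappa Nr|\le CN(r^+-r^-)+Cr^+\big(\Delta(N)+|\log(\beta_0/r)|\big).
\end{equation}
\end{lemma}

\begin{proof}
The difference $\beta_{l+1}-\theta\beta_l$ equals $(\gamma-\theta)\beta_l$ at a success and $0$ at a failure. Summing over $l$ gives~\eqref{eq:telescope}.

A success leads to a value at most $\gamma r^+$, and a failure to a value above $\theta r^-$. The sequence therefore cannot leave the interval $(\theta r^-,\gamma r^+]$ or jump over it. It increases geometrically below this interval and decreases geometrically above it, so it is inside after $T$ steps. Now $\beta_l\in\Lambda_l$, while $Q_l(r^-)$ is the smallest point of $\Lambda_l$ above $\theta r^-$ and $Q_l(r^+)$ is the largest one not above $\gamma r^+$. This proves~\eqref{eq:sandwich}.

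The first $\min\{T,N\}$ indices contribute at most $CTr^+$ to each of $S$ and $\kappa Nr$. If $N'=N-T>0$, then~\eqref{eq:sandwich} and Lemma~\ref{lem:R}, applied with starting value $\beta_T$, give
\[
\Big|\sum_{l=T}^{N-1}\beta_l-\bar RN'r\Big|\le\bar RN'(r^+-r^-)+(\gamma-\theta)r^+N'\disc(N').
\]
Applying~\eqref{eq:telescope} to $\beta_T,\dots,\beta_N$ yields~\eqref{eq:sum}, because $\kappa=\bar R(1-\theta)/(\gamma-\theta)$ and $\Delta(N)\ge1$.
\end{proof}

The constant $\kappa$ is the same for all agents, all coordinates and all slopes. This is why the sum of the gradients appears in the next result.

\begin{proposition}\label{prop:window}
For Algorithm~\ref{alg:C} and every window $(k,N)$, with $\eta=\eta_k$ and $\Gamma=\Gamma_k$,
\[
\Big\|\xb{k+N}-\xb{k}+\frac{\kappa N\eta}{m}\nabla F(\xb{k})\Big\|
\le CN\eta\,(X_{k,N}+\tau N\eta\Gamma)+C\eta\Gamma\Big(\Delta(N)+\log\frac\Gamma\eta\Big).
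\]
\end{proposition}

\begin{proof}
Fix $i$ and $j$. Let $g_j=e_j^\T\nabla f_i(\xb{k})$, and let $\omega$ be as in Lemma~\ref{lem:frozen}. We claim that
\begin{equation}\label{eq:coord}
\Big|\sum_{l=k}^{k+N-1}e_j^\T v_i^{(l)}+\kappa N\eta g_j\Big|\le CN\eta\omega+C\eta\Gamma\Big(\Delta(N)+\log\frac\Gamma\eta\Big).
\end{equation}
If $|g_j|\le2\omega$, every successful step along $\pm e_j$ has length at most $3\eta\omega$, and the claim holds.

Otherwise, only the direction $-\operatorname{sign}(g_j)e_j$ can pass. Put $r=\eta|g_j|$ and $r^\pm=r\pm\eta\omega$. Since $r^-\ge\eta\omega\ge\eta^2$, the last case of~\eqref{eq:rule} does not occur, and Lemma~\ref{lem:sum} applies to $\beta_l=\alpha_{ij}^{(k+l)}$. We have $\eta^2\le r\le B\eta\Gamma$ and $r^+\le2r$. Lemma~\ref{lem:apriori} then gives $|\log(\beta_0/r)|\le C+2\log(\Gamma/\eta)$, so~\eqref{eq:sum} implies the claim.

To conclude, sum~\eqref{eq:coord} over $i$ and $j$, use~\eqref{eq:mean}, and note that $N\eta^2\Gamma\le\eta\Gamma\Delta(N)$.
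\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:C} with a fixed forcing function}
\label{ssec:fixed}

In this subsection $\tau=0$, and we write $\eta=\eta_0$ and $\delta=\delta(\eta)$. The steps of the agents nearly cancel close to a stationary point, so the average moves much less than Lemma~\ref{lem:frozen} allows. This lets us use windows whose length is of order $1/\eta$.

\begin{theorem}\label{th:upper}
There is a constant $c_0>0$ such that, if $\delta\le c_0$, Algorithm~\ref{alg:C} satisfies
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\Big(\|\nabla F(\xb{k})\|^2+\max_i\|x_i^{(k)}-\xb{k}\|^2\Big)\le C\Big(\frac1{\eta K}+\delta^2\Big)
\end{equation}
for all integers $K\in[\eta^{-1},\eta^{-3}]$. If in addition $F$ is strongly convex with minimizer $x^*$, then
\begin{equation}\label{eq:linear}
\max_i\|x_i^{(k)}-x^*\|\le C\big(e^{-c\eta k}+\delta\big)\qquad\text{for all }k\ge0 .
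\end{equation}
\end{theorem}

\begin{proof}
Let $a\in(0,1)$ be a constant to be chosen, and let $N=\lfloor a/\eta\rfloor$. Since $\eta\le\delta\le c_0$, we may assume that $a/2\le N\eta\le a$. Consider an index $k$ with $\Gamma_k\le1/\eta$, and write $G_k=\|\nabla F(\xb{k})\|$. Proposition~\ref{prop:disc}(ii) gives
\[
\eta\big(\Delta(N)+\log(\Gamma_k/\eta)\big)\le C\delta .
\]
Applying Proposition~\ref{prop:window} to all windows $(k,N')$ with $N'\le N$, we get
\[
X_{k,N}\le CaG_k+CaX_{k,N}+C\delta\Gamma_k,
\]
where $C$ does not depend on $a$. For small $a$, this implies
\begin{equation}\label{eq:boot}
X_{k,N}\le C(aG_k+\delta\Gamma_k).
\end{equation}
We insert~\eqref{eq:boot} back into Proposition~\ref{prop:window}. With $h=\kappa N\eta/m$, the result is
\[
\xb{k+N}=\xb{k}-h\big(\nabla F(\xb{k})+\xi\big),\qquad \|\xi\|\le CaG_k+\frac{C\delta}{a}(1+G_k).
\]
Fix $a$ so that $Ca\le\frac14$ and $h\le1/(mL)$, and then take $c_0$ so that $Cc_0/a\le\frac14$. Lemma~\ref{lem:descent} yields
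\begin{equation}\label{eq:dec}
F(\xb{k+N})\le F(\xb{k})-cG_k^2+C\delta^2 .
\end{equation}
By~\eqref{eq:apriori} and~\eqref{eq:boot}, we also have, for $k\le l\le k+N$,
\begin{equation}\label{eq:inside}
\|\nabla F(\xb{l})\|+\|\xb{l}-\xb{k}\|+\max_i\|x_i^{(l)}-\xb{l}\|\le C(G_k+\delta).
\end{equation}

Next we check by induction that $\Gamma_k\le1/\eta$ at every multiple $k\le\eta^{-3}$ of $N$. At most $C\eta^{-2}$ windows precede such an index, so~\eqref{eq:dec} gives $F(\xb{k})-\flow\le C(1+\delta^2/\eta^2)$. By~\eqref{eq:gradgap} and $\delta\ge\eta$, we obtain $\Gamma_k\le C\delta/\eta$. This is at most $1/\eta$ when $c_0$ is small.

We may therefore sum~\eqref{eq:dec} over the $\lceil K/N\rceil\le C\eta K$ multiples of $N$ below $K$. The sum of the corresponding $G_k^2$ is at most $C(1+\eta K\delta^2)$. Together with~\eqref{eq:inside}, this proves~\eqref{eq:rate}.

If $F$ is strongly convex, then $G_k^2\ge c\,(F(\xb{k})-F(x^*))$. Hence~\eqref{eq:dec} gives
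\[
F(\xb{k+N})-F(x^*)\le(1-c)\big(F(\xb{k})-F(x^*)\big)+C\delta^2
\]
for some $c\in(0,1)$. By induction, at all multiples $k$ of $N$ we have $\Gamma_k\le C\le1/\eta$ and $F(\xb{k})-F(x^*)\le C(e^{-c\eta k}+\delta^2)$. Strong convexity and~\eqref{eq:inside} give~\eqref{eq:linear}.
\end{proof}

\begin{corollary}\label{cor:complexity}
Let $\epsilon\in(0,\frac12)$. If $\delta(\eta)\le c\epsilon$, then Algorithm~\ref{alg:C} reaches an iteration $k\le C/(\eta\epsilon^2)$ at which
\begin{equation}\label{eq:target}
\|\nabla F(\xb{k})\|\le\epsilon\qquad\text{and}\qquad\max_i\|x_i^{(k)}-\xb{k}\|\le\epsilon .
\end{equation}
For a suitable $\eta$, the number of iterations is $O(\epsilon^{-3}\log(1/\epsilon))$ if $\varphi$ is badly approximable. It is $O(\epsilon^{-2-\nu-\sigma})$ for any $\sigma>0$ if $\varphi$ has finite type $\nu$. The constants in these two bounds depend on $\varphi$, and in the second on $\sigma$.
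\end{corollary}

\begin{proof}
Use~\eqref{eq:rate} with $K=\lceil C/(\eta\epsilon^2)\rceil$, which is at most $\eta^{-3}$ because $\eta\le c\epsilon$ with $c$ small. By Proposition~\ref{prop:disc}(iii), one can take $\eta$ of order $\epsilon/\log(1/\epsilon)$ in the first case and $\epsilon^{\nu+\sigma}$ in the second.
\end{proof}

For example, $\theta=\frac12$ and $\gamma=2^{(1+\sqrt5)/2}\approx3.07$ give the badly approximable number $\varphi=(\sqrt5-1)/2$.

We now show that the term $\delta$ in~\eqref{eq:linear} is necessary for every $\varphi$ and every small $\eta$. For $m\ge3$ and $0<s<t$, consider the convex functions
\begin{equation}\label{eq:family}
f_1(x)=s\,e_1^\T x,\qquad f_2(x)=\tfrac12\|x\|^2+(t-s)\,e_1^\T x,\qquad f_3(x)=-t\,e_1^\T x,
\end{equation}
and $f_i=0$ for $i>3$. Their sum is $F(x)=\frac12\|x\|^2$. If $t\le2\lambda^2$, they satisfy our assumptions with $L=1$ and $B=2\lambda^2$.

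\begin{theorem}\label{th:lower}
Let $n\ge1$ and $m\ge3$, and let $W$ satisfy Assumption~\ref{as:W}. For every $\eta$ below a suitable constant, there are $1\le s<t\le2\lambda^2$ such that Algorithm~\ref{alg:C}, applied to~\eqref{eq:family}, satisfies
\[
\limsup_{k\to\infty}\|\xb{k}\|\ge c\,\delta(\eta).
\]
\end{theorem}

\begin{proof}
Choose $N\le1/\eta$ with $\eta N\disc(N)=\delta$. Define $Q_l$ and $R=R_N$ from $\beta_0=\alpha^{(0)}$, and let $M=\sup R\le\gamma$. Since $R$ is right-continuous, has isolated jumps and satisfies $R(\lambda r)=R(r)$, there are $s\in[1,\lambda]$ and $t\in[2\lambda,2\lambda^2]$ such that $R$ is continuous at $\eta s$ and $\eta t$, and
\[
R(\eta s)\le\inf R+\eta,\qquad R(\eta t)\ge M-\eta .
\]
Suppose that $\|\xb{k}\|\le\epsilon$ for all large $k$. We must show that $\epsilon\ge c\delta$. As $\delta\le1$, we may assume that $\epsilon$ is below a small constant. We only consider the first coordinate, and write $\alpha_i^{(k)}$ for $\alpha_{i1}^{(k)}$.

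Agent 1 moves along $-e_1$ and succeeds exactly when its stepsize is at most $\eta s$. Agent 3 moves along $e_1$ and succeeds exactly when its stepsize is at most $\eta t$. Neither ever meets the last case of~\eqref{eq:rule}. By~\eqref{eq:sandwich}, $\alpha_1^{(k)}=Q_k(\eta s)$ and $\alpha_3^{(k)}=Q_k(\eta t)$ for all large $k$. If $k\varphi\equiv u\pmod 1$, then $\Lambda_{k+l}=\lambda^u\Lambda_l$, and so $\sum_{l<N}Q_{k+l}(r)=Nr\,R(\lambda^{-u}r)$. By the pigeonhole principle, there is a sequence of indices $k\to\infty$ along which we can take $u\to0$. Along this sequence,
\begin{equation}\label{eq:agents13}
\sum_{l<N}\alpha_1^{(k+l)}\to N\eta s\,R(\eta s),\qquad
\sum_{l<N}\alpha_3^{(k+l)}\to N\eta t\,R(\eta t).
\end{equation}

For agent 2, Lemma~\ref{lem:apriori} gives $\|x_2^{(k)}\|\le\epsilon+C\eta$ for large $k$. Recall that $t-s>1$. By~\eqref{eq:thr}, this agent eventually moves only along $-e_1$, and Lemma~\ref{lem:sum} applies to it with $r^\pm=\eta(t-s\pm C(\epsilon+\eta))\ge\eta^2$. Since $M$ does not depend on the starting value, \eqref{eq:sandwich} gives, for all large $k$,
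\begin{equation}\label{eq:agent2}
\sum_{l<N}\alpha_2^{(k+l)}\le N\eta\big(t-s+C(\epsilon+\eta)\big)M .
\end{equation}

The remaining agents never succeed. We combine~\eqref{eq:mean}, \eqref{eq:agents13} and~\eqref{eq:agent2} with~\eqref{eq:telescope}, whose boundary terms are $O(\eta)$. For infinitely many $k$, this gives
\begin{align*}
2m\epsilon\ \ge\ m\,e_1^\T(\xb{k+N}-\xb{k})
&\ge\frac{1-\theta}{\gamma-\theta}\,N\eta\,\big(tM-s\inf R-(t-s)M\big)-C(\epsilon+\eta)\\
&=\frac{1-\theta}{\gamma-\theta}\,N\eta\,s\,(\sup R-\inf R)-C(\epsilon+\eta).
\end{align*}
By Lemma~\ref{lem:R}, the first term is at least $c\delta$. Hence $\epsilon\ge c\delta-C\eta$. Proposition~\ref{prop:disc}(ii) gives $\delta\ge c\eta\log(1/\eta)$, so the term $C\eta$ is absorbed when $\eta$ is small.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} determine the worst-case limiting error up to constants whenever $\delta\le c_0$. No choice of factors improves on the order $\eta\log(1/\eta)$, so the logarithmic loss with respect to DGD is unavoidable for this method. If $\varphi$ is rational with denominator $q$, then $\delta\ge1/(2q)$, and decreasing $\eta$ does not drive the error to zero. The usual choice $\gamma=1/\theta$ has $q=2$.

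\subsection{Analysis of Algorithm~\ref{alg:C} with vanishing $\eta_k$}
\label{ssec:vanishing}

Letting $\eta_k$ tend to zero removes both the residual error and the smallness condition on $\eta_0$. The next theorem identifies exactly the parameters for which this happens.

\begin{theorem}\label{th:iff}
Run Algorithm~\ref{alg:C} with $\tau\in(\frac12,1]$, any exponent $p>1$, and any $\eta_0,\alpha^{(0)}>0$.
\begin{enumerate}[(i)]
\item If $p=2$ and $\varphi$ is irrational, then
\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\max_i\|x_i^{(k)}-\xb{k}\|=0\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla F(\xb{k})\|=0 .
\end{equation}
If in addition $F$ is strongly convex, then every $x_i^{(k)}$ converges to its minimizer.
\item If $p=2$ and $\varphi$ has type one, then $\sum_k\eta_k\|\nabla F(\xb{k})\|^2<\infty$ and $\nabla F(\xb{k})\to0$.
\item If $p\neq2$ or $\varphi$ is rational, and if $m\ge3$, then there is a problem of the form~\eqref{eq:family} on which the iterates do not all converge to the minimizer.
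\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $N_k=\lceil\sqrt k\rceil$, so that $N_k\eta_k\to0$. By~\eqref{eq:apriori},
\begin{equation}\label{eq:loggrowth}
\log\Gamma_k\le C+C\sum_{l<k}\eta_l=o(\sqrt k).
\end{equation}
Put $h_k=\kappa N_k\eta_k/m$. For large $k$, Lemma~\ref{lem:frozen} and Proposition~\ref{prop:window} give
\begin{equation}\label{eq:inexact}
\xb{k+N_k}=\xb{k}-h_k\big(\nabla F(\xb{k})+\xi_k\big),\qquad\|\xi_k\|\le\epsilon_k\Gamma_k,
\end{equation}
where
\begin{equation}\label{eq:epsk}
\epsilon_k=C\left(N_k\eta_k+\frac{\Delta(N_k)+\log(\Gamma_k/\eta_k)}{N_k}\right).
\end{equation}
Since $\varphi$ is irrational, Proposition~\ref{prop:disc}(i) and~\eqref{eq:loggrowth} show that $\epsilon_k\to0$. By Lemma~\ref{lem:descent}, for large $k$,
\begin{equation}\label{eq:dec2}
F(\xb{k+N_k})\le F(\xb{k})-\frac{h_k}4\|\nabla F(\xb{k})\|^2+h_k\epsilon_k^2 .
\end{equation}

Divide the large indices into consecutive windows $(k,N_k)$, and let $\mathcal K$ be the set of their starting points. Within these windows, the ratios $\eta_l/\eta_k$ and $\Gamma_l/\Gamma_k$ tend to one. In particular, the partial sums of $\sum_{k\in\mathcal K}h_k$ are comparable to those of $\sum_k\eta_k$, and they diverge. If $\|\nabla F(\xb{k})\|$ were eventually bounded away from zero, \eqref{eq:dec2} would drive $F$ to $-\infty$. This proves the second part of~\eqref{eq:exact}. Next, \eqref{eq:gradgap} and~\eqref{eq:dec2} give $\Gamma_k^2=O(1+\sum_{l<k}\eta_l)=O(\sqrt k)$. Hence $\eta_k\Gamma_k\to0$, and the first part follows from~\eqref{eq:apriori}.

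If $F$ is strongly convex, the gaps $A_k=F(\xb{k})-\min F$ satisfy $A_{k+N_k}\le(1-ch_k)A_k+h_k\epsilon_k^2$. Since $\sum_{k\in\mathcal K}h_k=\infty$ and $\epsilon_k\to0$, they tend to zero along $\mathcal K$. As $X_{k,N_k}\le CN_k\eta_k\Gamma_k\to0$, the whole sequence converges.

(ii) We now know that $\log\Gamma_k=O(\log k)$. Repeat the argument with $N_k=\lceil\eta_k^{-1/2}\rceil$. By~\eqref{eq:epsk} and Proposition~\ref{prop:disc}(iii), $\epsilon_k=O(\eta_k^{1/2-\sigma})$ for every $\sigma>0$. Since $\tau>\frac12$, the series $\sum_{k\in\mathcal K}h_k\epsilon_k^2$ converges. Then~\eqref{eq:dec2} shows that $\Gamma_k$ is bounded and that $\sum_{k\in\mathcal K}h_k\|\nabla F(\xb{k})\|^2<\infty$. The gradient varies by $O(\eta_k^{1/2})$ within a window, so $\sum_k\eta_k\|\nabla F(\xb{k})\|^2<\infty$.

The gradient norm changes by $O(\eta_k)$ per iteration. Each late passage of this norm from below $\epsilon$ to above $2\epsilon$ therefore contributes at least a fixed multiple of $\epsilon^3$ to the last series. There are finitely many such passages for each $\epsilon>0$, and with~\eqref{eq:exact} this gives $\nabla F(\xb{k})\to0$.

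(iii) Take $s=1$ in~\eqref{eq:family}, with $t>1$ chosen below, and let $p'=1/(p-1)$. Suppose that all $x_i^{(k)}$ tend to zero. We again consider the first coordinate. For large $k$, agents 1 and 2 can only move along $-e_1$, and agent 3 along $e_1$. The test of agent 2 reads $\alpha/2+(\alpha/\eta_k)^{p-1}\le t-1+e_1^\T x_2^{(k)}$. Thus agent $i$ succeeds exactly when its stepsize is at most $r_i^{(k)}$, where
\[
r_1^{(k)}=\eta_k,\qquad r_2^{(k)}=\eta_k\big((t-1)^{p'}+o(1)\big),\qquad r_3^{(k)}=\eta_k\,t^{p'} .
\]
These thresholds eventually exceed $\eta_k^2$, and $r_i^{(k+1)}/r_i^{(k)}\to1$. So $\log(\alpha_{i1}^{(k)}/r_i^{(k)})$ changes by $\log\gamma+o(1)$ when it is nonpositive, and by $\log\theta+o(1)$ otherwise. It is therefore bounded.

Suppose first that $\varphi$ is irrational and $p\ne2$, and take $t=2$. For fixed $N$ and $k\to\infty$, \eqref{eq:sum} gives
\[
m\,e_1^\T(\xb{k+N}-\xb{k})=\eta_k\big(\kappa N(2^{p'}-2)+O(\Delta(N))+o(1)\big),
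\]
with an implied constant independent of $N$. Since $p'\ne1$ and $\Delta(N)=o(N)$, we can fix $N$ so that the factor multiplying $\eta_k$ eventually has constant sign and is bounded away from zero. Summing over consecutive groups of $N$ iterations contradicts convergence, because $\sum_k\eta_k=\infty$.

Suppose now that $\varphi$ is rational, with denominator $q$ in lowest terms, and let $b=\lambda^{1/q}$. All stepsizes belong to $\alpha^{(0)}b^{\Z}$. Choose $t$ with $t^{p'}=b^{1/3}$. For small $r\in\alpha^{(0)}b^{\Z}$, consider the range of iterations
\[
I_r=\{k:\ r\le\eta_k\le b^{1/3}r\}.
\]
It has at least $c/r$ elements, since $\tau\le1$. On $I_r$, the thresholds of agents 1 and 3 lie in $[r,br)$, so each of them succeeds exactly when its stepsize is at most $r$. By~\eqref{eq:sandwich}, after a bounded number of iterations both stepsizes run cyclically through the $q$ points of $\alpha^{(0)}b^{\Z}\cap(\theta r,\gamma r]$. The displacements of these two agents over $I_r$ thus cancel up to $O(r)$. The stepsize of agent 2 stays between $cr$ and $Cr$, so by~\eqref{eq:telescope} it travels at least $cr|I_r|-O(r)$. The average therefore moves by at least $c-O(r)$ over $I_r$. Letting $r\to0$ contradicts convergence.
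\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:F} (\texttt{DDS-F})}
\label{ssec:random}

In this subsection, $n\ge2$, $p=2$ and $\varphi$ is irrational. The threshold for success is now random, but the rotation is still present, because it does not depend on the outcomes of the polls.

Let $\cm(D)=\min_{\|u\|=1}\max_{d\in D}d^\T u\in(0,1)$ be the cosine measure of $D$. Fix a unit vector $\hat g$ and a number $y>0$, and let $O$ be a uniformly distributed orthogonal matrix. The \emph{ideal poll} returns the first $d\in OD$ with $-d^\T\hat g\ge y$, and returns zero if there is none. Let $\pi(y)$ be its probability of success. By orthogonal invariance, its expected output has the form $-\chi(y)\hat g$. Neither $\pi$ nor $\chi$ depends on $\hat g$, and $\chi(y)\ge y\pi(y)$.

Each $d^\T\hat g$ has a continuous distribution, so $\pi$ and $\chi$ are continuous. The function $u\mapsto\max_{d\in D}d^\T u$ is continuous on the sphere, which is connected, and its range is $[\cm(D),1]$. Hence $\pi$ equals one up to $\cm(D)$, decreases strictly on $[\cm(D),1]$, and vanishes afterwards.

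Consider the Markov chain on $J=[\theta\cm(D)/2,\,2\gamma]$ that moves from $y$ to $\gamma y$ with probability $\pi(y)$, and to $\theta y$ otherwise. Its transition operator $P$ maps continuous functions on $J$ to continuous functions.

\begin{lemma}\label{lem:unique}
The chain has a unique invariant distribution $\mu$.
\end{lemma}

\begin{proof}
Existence follows from the compactness of $J$ and the continuity property of $P$. Let $\mu$ and $\mu'$ be invariant. The quantity $\log_\lambda y\bmod1$ evolves by the irrational rotation $\varphi$, so it is uniformly distributed under both. We can therefore couple $y\sim\mu$ and $y'\sim\mu'$ so that $y'/y\in\lambda^{\Z}$.

Run the two chains with common uniform variables $U\in[0,1]$, a chain at $y$ succeeding when $U<\pi(y)$. The pair is a Markov chain with continuous transition probabilities on the compact set $\{(y,y')\in J^2:y'/y\in\lambda^{\Z}\}$. A weak limit of the time averages of its laws is stationary and has marginals $\mu$ and $\mu'$. We work with this stationary pair.

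The integer $|\log_\lambda(y'/y)|$ is unchanged when the two outcomes agree. When they differ, the smaller value succeeds and the larger one fails, so this integer decreases by one. By stationarity, the latter event has probability zero. Thus $\pi(y)=\pi(y')$ at all times, almost surely.

On the event $y\ne y'$, it follows that at every time either both values are at most $\cm(D)$ or both are at least one. The first situation cannot last forever, since both values expand. In the second, the larger value is at least $\lambda$, so after contraction it is at least $\theta\lambda=\gamma>1$. The pair thus remains in the second situation and contracts forever, which is impossible. Hence $y=y'$ almost surely, and $\mu=\mu'$.
\end{proof}

Let $\psi(y)=y\chi(y)$ and $\kappa_D=\int\psi\,d\mu$. This constant is positive, because a stationary chain cannot always contract. It takes over the role of $\kappa$.

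\begin{proposition}\label{prop:random}
For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $(k,N)$ be a window such that $N\eta_k\le c_\epsilon$ and $\log(\Gamma_k/\eta_k)\le c_\epsilon N$. Conditionally on the iterations before $k$, with probability at least $1-e^{-c_\epsilon N}$,
\[
\Big\|\xb{k+N}-\xb{k}+\frac{\kappa_DN\eta_k}{m}\nabla F(\xb{k})\Big\|\le\frac{\kappa_DN\eta_k}{m}\,\epsilon\,\Gamma_k .
\]
\end{proposition}

\begin{proof}
Fix an agent $i$ and $\sigma\in(0,1)$, and use the notation of Lemma~\ref{lem:frozen}. By~\eqref{eq:mean} and a union bound, it suffices to show that
\begin{equation}\label{eq:goal}
\Big\|\sum_{l<N}v_i^{(k+l)}+\kappa_DN\eta g\Big\|\le C\sigma N\eta\Gamma
\end{equation}
outside an event whose probability is exponentially small in $N$, with $C$ independent of $\sigma$. Below, $o(1)$ denotes a term that tends to zero uniformly as $c_\epsilon\to0$ with $\sigma$ fixed. In this limit, $N\to\infty$ and $\omega/\Gamma\le CN\eta\to0$.

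Every step has length at most $\eta(\|g\|+\omega)$, so~\eqref{eq:goal} holds if $\|g\|\le\sigma\Gamma$. Assume that $\|g\|>\sigma\Gamma$, and set $\hat g=g/\|g\|$ and $y_l=\alpha_i^{(k+l)}/(\eta\|g\|)$. Since $\omega/\|g\|=o(1)$, a poll succeeds if $y_l\le\cm(D)/2$ and fails if $y_l>2$. The last case of~\eqref{eq:rule} does not occur, because $\eta/\|g\|=o(1)$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:apriori}, we have $y_l\in J$ for all $l\ge T$, where $T$ is known at iteration $k$ and $T\le C+C\log(\Gamma/\eta)=o(1)N$.

By Lemma~\ref{lem:frozen}, the actual poll agrees with the ideal one unless some $-d^\T\hat g$ lies within $\omega/\|g\|$ of $y_l$. This event has conditional probability $o(1)$. Write $\mathbb E_l$ for the expectation given the iterations before $k+l$. For $T\le l<N$ and any fixed continuous function $u$ on $J$, we obtain
\begin{equation}\label{eq:cond}
\frac{\mathbb E_l\,v_i^{(k+l)}}{\eta\|g\|}=-\psi(y_l)\hat g+o(1),\qquad
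\mathbb E_l\,u(y_{l+1})=Pu(y_l)+o(1).
\end{equation}

Every weak limit of time-averaged laws of the ideal chain, from arbitrary starting points, is invariant. By Lemma~\ref{lem:unique}, $H^{-1}\sum_{j<H}P^j\psi$ thus converges uniformly to $\kappa_D$ as $H\to\infty$. Fix $H$ for which the error is at most $\sigma$, and let $u=H^{-1}\sum_{j<H}\sum_{j'<j}P^{j'}\psi$. Then $u$ is continuous and
\[
|\psi-\kappa_D-(u-Pu)|\le\sigma\quad\text{on }J .
\]
Combining this with~\eqref{eq:cond}, we can write, for $T\le l<N$,
\[
\frac{v_i^{(k+l)}}{\eta\|g\|}+\kappa_D\hat g=\big(u(y_{l+1})-u(y_l)\big)\hat g+Z_l+Z_l' .
\]
Here $\|Z_l'\|\le\sigma+o(1)$, and the $Z_l$ are martingale differences bounded by a constant that depends on $\sigma$. The first term telescopes. By Azuma's inequality, $\|\sum_lZ_l\|\le\sigma N$ outside an event whose probability is exponentially small in $N$. The first $T$ iterations contribute $o(1)N$. Since $\|g\|\le B\Gamma$, this proves~\eqref{eq:goal}.
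\end{proof}

\begin{theorem}\label{th:random}
Run Algorithm~\ref{alg:F} with $n\ge2$, $p=2$ and $\varphi$ irrational.
\begin{enumerate}[(i)]
\item If $\tau\in(\frac12,1]$, then~\eqref{eq:exact} holds almost surely, for any $\eta_0,\alpha^{(0)}>0$. If in addition $F$ is strongly convex, then every $x_i^{(k)}$ converges almost surely to its minimizer.
\item If $\tau=0$, then for every $\epsilon\in(0,1)$ and all sufficiently small $\eta=\eta_0$, with probability at least $1-\eta$ some iteration $k\le C/(\eta\epsilon^2)$ satisfies~\eqref{eq:target}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $N_k=\lceil\sqrt k\rceil$. The bound~\eqref{eq:loggrowth} is deterministic. For each $\epsilon>0$, Proposition~\ref{prop:random} therefore applies to all large $k$, and the failure probabilities are summable. By the Borel--Cantelli lemma, almost surely~\eqref{eq:inexact} holds with $h_k=\kappa_DN_k\eta_k/m$ and some sequence $\epsilon_k\to0$. The rest of the proof of Theorem~\ref{th:iff}(i) applies to each such realization.

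(ii) Use consecutive windows of length $N=\lceil\eta^{-1/2}\rceil$, and let $h=\kappa_DN\eta/m$. Stop at the first starting point at which $\|\nabla F(\xb{k})\|\le\epsilon$. Before that point, Lemma~\ref{lem:descent} shows that $F$ decreases by at least $h\epsilon^2/8$ over each window on which the estimate of Proposition~\ref{prop:random} holds with accuracy $\epsilon/3$. As long as these estimates hold, \eqref{eq:gradgap} gives $\Gamma_k\le C$ at the starting points, so the proposition remains applicable when $\eta$ is small. There can be at most $C/(h\epsilon^2)$ such windows. The probability that an estimate fails before we stop is thus at most $C\epsilon^{-2}\eta^{-1/2}e^{-c_{\epsilon/3}N}$, which is below $\eta$ for small $\eta$. At the stopping index, \eqref{eq:apriori} bounds the disagreement by $C\eta\le\epsilon$.
\end{proof}

Theorem~\ref{th:random} provides the stationarity guarantee that was missing for \texttt{DDS-F}. It does not conflict with the example in~\cite{BDKR25}, in which every poll succeeds. In our regime, an agent with a nonzero gradient keeps failing a positive fraction of its polls, and these failures are what calibrate its stepsize.

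\section{Conclusion}
\label{sec:conc}

Agents that only test for sufficient decrease of their own functions can minimize the sum of those functions, because the classical stepsize rule encodes the lengths of the local gradients. For coordinate stepsizes, the accuracy of this encoding is given, up to constants, by the discrepancy of a rotation. Exact convergence holds precisely when the forcing function is quadratic and the logarithms of the two factors are incommensurable.

Several questions remain. For Algorithm~\ref{alg:F} in dimension at least two, we have not quantified how small $\eta$ must be, nor proved that every rational $\varphi$ fails. We have not tracked the dependence of our constants on the dimension and the network. Finally, our results concern worst-case behavior with small $\eta$, that is, with a much more demanding decrease condition than is customary. Whether incommensurable factors also help with the usual settings calls for a numerical study.

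\end{document}
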